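\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Ha}{\mathcal H}

\title[Martingales for Dunkl processes with drift]{Martingales and harmonic functions of polynomial growth\\ for Dunkl processes with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{Primary 60J45; Secondary 60G44, 33C52, 35B53, 20F55}
\keywords{Dunkl processes with drift, Bessel processes with drift, modified moments, space-time martingales, Liouville theorem, reflection length.}

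\begin{document}

\begin{abstract}
Let $(X_t)_{t\ge0}$ be a Dunkl process on $\R^N$ with positive multiplicities, drift $\lambda$, and start in $0$. Voit found martingales of first and second order for these processes, as well as some unexpected harmonic functions. We determine how far these results extend. For $1<p<\infty$ we classify all martingales $f(X_t,t)$ whose $L^p$-norms grow at most polynomially, and we prove matching lower and upper bounds for these norms. For $\lambda\ne0$ we deduce a Liouville theorem. If $\lambda$ is regular, it says that the dimensions of the spaces of harmonic functions of growth order at most $n$ have the generating function $(1-q)^{-N}\prod_i(1+e_iq)$, where the $e_i$ are the exponents of the reflection group. For irreducible root systems of rank $N$ and regular drift, the coordinates of $X_t-t\lambda$ and the constants span all polynomial martingales, whereas certain singular drifts admit polynomial martingales of degree $N$. The classification and the Liouville theorem have counterparts for Bessel and hybrid Dunkl-Bessel processes with drift.
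\end{abstract}

\maketitle

\section{Introduction}

For a Brownian motion on $\R^N$ with drift, differentiation of the exponential martingales with respect to their parameter produces the Hermite martingales. These are polynomials in space and time, and those of degree $n$ have size $t^{n/2}$ in every $L^p$ with $p<\infty$. Dunkl processes without drift have a similar family of heat polynomials (see \cite{R1, RV}), and they are polynomial processes in the sense of \cite{CKT}. For polynomial martingales of the associated Bessel processes see \cite{KVW}.

Voit \cite{V1} introduced Dunkl processes $(X_t)_{t\ge0}$ with drift $\lambda\in\R^N$, together with Bessel and hybrid Dunkl-Bessel processes with drift. He proved that $X_t-t\lambda$ is a martingale, but noticed that the argument breaks down for moments of second order (\cite{V1}, Theorem 5.1 and Remark 5.3). He therefore used modified moment functions, the first of which is
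$$m_1(x)=\nabla_\lambda E_k(x,\lambda)/E_k(x,\lambda)$$
with the Dunkl kernel $E_k$. As $m_1(X_t)-t\lambda$ is a martingale too, the components of $m_1(x)-x$ are harmonic (\cite{V1}, Remark 5.7). It is natural to ask which further martingales and harmonic functions exist, and how slowly they can grow.

In this paper we answer these questions for all reduced root systems and all positive multiplicities $k$. Let $W$ be the reflection group. For $\nu\in W\lambda$, let $\ell(\nu)$ be the least number of reflections in $W$ needed to move $\lambda$ to $\nu$. Let the process start in $0$, and let $1<p<\infty$. We prove that a martingale $f(X_t,t)$ either grows in $L^p$ faster than every power of $t$, or has the form
$$f(x,t)=\frac1{E_k(x,\lambda)}\sum_{\nu\in W\lambda}a_\nu(\partial_z)\Bigl(E_k(x,z)\,e^{-t(\|z\|^2-\|\lambda\|^2)/2}\Bigr)\Big|_{z=\nu}$$
with unique polynomials $a_\nu$. In the second case, if $f\ne0$, then for $t\ge1$,
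\begin{equation}\label{intro-growth}
\|f(X_t,t)\|_p\asymp t^{\kappa}\qquad\text{with}\qquad \kappa=\max_{\nu:\ a_\nu\ne0}\Bigl(\frac{\deg a_\nu}{2}+\Bigl(1-\frac1p\Bigr)\ell(\nu)\Bigr).
\end{equation}
The modified moments of \cite{V1} come from the term $\nu=\lambda$. Every other point of the orbit contributes new martingales, and the lower bound in \eqref{intro-growth} shows that no linear combination can cancel their growth. For regular $\lambda$ it follows, for example, that the central limit theorem for $(X_t-t\lambda)/\sqrt t$ in \cite{V2} cannot be improved to convergence of absolute moments of any order $p>2$.

The classification leads to a Liouville theorem. For $\lambda\neq0$, the spaces $\Ha_n$ of harmonic functions which are $O(\|x\|^n)$ at infinity satisfy
\begin{equation}\label{intro-hilbert}
\sum_{n\ge0}q^n\dim\Ha_n=\frac1{(1-q)^N}\sum_{\nu\in W\lambda}q^{\ell(\nu)}.
\end{equation}
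For regular $\lambda$ the last sum is $\prod_i(1+e_iq)$ with the exponents $e_i$ of $W$. For a Brownian motion with nonzero drift the series is $(1-q)^{-N}$, and for a Dunkl process without drift it is $(1+q)(1-q)^{-N}$, whatever $W$ is. So it takes both the drift and the jumps to make the group visible. We also find all polynomial martingales for irreducible root systems of rank $N$ and $\lambda\ne0$. For regular $\lambda$, Theorem 5.1 of \cite{V1} already gives all of them. For singular $\lambda$ their degree is at most $N$, and we give an example where this degree occurs.

Liouville theorems for the Dunkl Laplacian without drift are due to Gallardo and Godefroy \cite{GG} and to Ren and Liu \cite{RL}. The closest result with a nonzero asymptotic velocity seems to be that of Schapira \cite{S}, who showed for $k\ge1/2$ that the bounded harmonic functions of the Heckman-Opdam Laplacian form a space of dimension $|W|$. We know of no earlier Liouville theorem for the processes of \cite{V1}.

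The proofs borrow several ideas. Solutions of polynomial growth are described by distributions with finite support in the work of Kuchment and Pinchover \cite{KP} on periodic operators. Our lower bounds come from testing against unbiased estimators, as in the inequalities of Cram\'er-Rao and Bhattacharyya \cite{Bh}, and these estimators are obtained from the time inversion of Gallardo and Yor \cite{GY}. The differential equations for $E_k$ along rays were used by R\"osler and de Jeu \cite{RdJ}. Chains of reflections appear in the kernel estimates of Dziuba\'nski and Hejna \cite{DH} and of Anker and Trojan \cite{AT}. The kernel estimates which we need are elementary and are proved below.

The paper is structured as follows. Section 2 collects the necessary background, and Section 3 contains the estimates for quotients of Dunkl kernels. In the main Section 4 we classify the martingales and prove \eqref{intro-growth}. The Liouville theorem is derived in Section 5. Sections 3--5 treat Dunkl and hybrid processes simultaneously. Section 6 deals with polynomial martingales, and Section 7 with Bessel processes.

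\section{Basics on Dunkl processes with drift}

The facts in the first subsection can be found in \cite{R1, R2, R3, RV}. Our notation mostly follows \cite{V1}.

\subsection{Dunkl kernels and the heat semigroup}
Let $R\subset\R^N$ be a reduced root system with positive subsystem $R_+$, reflections $\sigma_\alpha$, and reflection group $W$. We normalize the roots by $\|\alpha\|^2=2$, which does not affect the processes. A vector is \emph{regular} if it is orthogonal to no root. Throughout the paper, $k$ is a $W$-invariant function on $R$ with
$$k(\alpha)>0\qquad\text{for all }\alpha\in R.$$
For Dunkl processes this is no loss of generality, since roots of multiplicity $0$ can be deleted. Put $\gamma:=\sum_{\alpha\in R_+}k(\alpha)$ and $w_k(x):=\prod_{\alpha\in R_+}|\langle\alpha,x\rangle|^{2k(\alpha)}$. The Dunkl operators and the Dunkl Laplacian are
$$T_\xi f(x)=\partial_\xi f(x)+\sum_{\alpha\in R_+}k(\alpha)\langle\alpha,\xi\rangle\frac{f(x)-f(\sigma_\alpha x)}{\langle\alpha,x\rangle},\qquad \Delta_k=\Delta+2\sum_{\alpha\in R_+}k(\alpha)D_\alpha,$$
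where
$$D_\alpha f(x):=\frac{\partial_\alpha f(x)}{\langle\alpha,x\rangle}-\frac{f(x)-f(\sigma_\alpha x)}{\langle\alpha,x\rangle^2}.$$
The $T_\xi$ commute, and $\int u\,\Delta_k\phi\cdot w_k\,dx=\int\phi\,\Delta_ku\cdot w_k\,dx$ for $u\in C^2(\R^N)$ and $\phi\in C_c^\infty(\R^N)$.

The Dunkl kernel $E_k$ is holomorphic on $\mathbb C^N\times\mathbb C^N$ and symmetric. It satisfies $E_k(0,z)=1$, $E_k(cx,z)=E_k(x,cz)$ for scalars $c$, $E_k(\sigma x,\sigma z)=E_k(x,z)$ for $\sigma\in W$, and
\begin{equation}\label{eigen}
T_\xi E_k(\cdot,z)=\langle\xi,z\rangle E_k(\cdot,z),\qquad \Delta_kE_k(\cdot,z)=\langle z,z\rangle E_k(\cdot,z).
\end{equation}
The Bessel function is $J_k(x,z)=|W|^{-1}\sum_{\sigma\in W}E_k(x,\sigma z)$. By R\"osler's theorem \cite{R2}, for each $x\in\R^N$ there is a probability measure $\mu_x$ on $\{y:\|y\|\le\|x\|\}$ with
\begin{equation}\label{laplace}
E_k(x,z)=\int e^{\langle y,z\rangle}\,d\mu_x(y).
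\end{equation}
Thus $E_k>0$ and $|\partial_z^\beta E_k(x,z)|\le\|x\|^{|\beta|}e^{\|x\|\|z\|}$ for real arguments. This bound justifies all differentiations under Gaussian integrals below.

The Dunkl heat semigroup is the Feller semigroup $P_tf(x)=\int f(y)\Gamma_t(x,y)w_k(y)\,dy$ with
$$\Gamma_t(x,y)=c_k\,t^{-\gamma-N/2}e^{-(\|x\|^2+\|y\|^2)/(2t)}E_k(x/t,y)$$
and a normalizing constant $c_k$. We have $\partial_t\Gamma_t(x,\cdot)=\frac12\Delta_k\Gamma_t(x,\cdot)$. Moreover, for $z\in\R^N$ and $g$ in the space $\mathcal P$ of real polynomials on $\R^N$,
\begin{equation}\label{heat}
P_tE_k(\cdot,z)=e^{t\|z\|^2/2}E_k(\cdot,z),\qquad P_tg=e^{t\Delta_k/2}g,
\end{equation}
where the exponential series terminates.

\subsection{Processes with drift and time inversion}
Fix $\lambda\in\R^N$ and put $O:=W\lambda$. We consider two choices of a subset $S\subset O$:
$$S=\{\lambda\}\quad\text{(the \emph{Dunkl case})},\qquad\qquad S=O\quad\text{(the \emph{hybrid case})}.$$
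Let $H:=|S|^{-1}\sum_{\eta\in S}E_k(\cdot,\eta)$, so that $H$ is $E_k(\cdot,\lambda)$ or $J_k(\cdot,\lambda)$. By Theorem 3.4 of \cite{V1}, the Dunkl process and the hybrid Dunkl-Bessel process with drift $\lambda$ have the transition operators and generators
\begin{equation}\label{generator}
K_tf=\frac{e^{-t\|\lambda\|^2/2}}{H}P_t(Hf),\qquad Lf=\frac{\Delta_k(Hf)}{2H}-\frac{\|\lambda\|^2}2f .
\end{equation}
From now on $(X_t)_{t\ge0}$ is this process with start in $0$. Its expectations and $L^p$-norms are denoted by $\E$ and $\|\cdot\|_p$. We write $\E^z$ for expectations when $(X_t)_{t\ge0}$ is instead the Dunkl process with drift $z\in\R^N$ and start in $0$. The law of $X_t$ is
\begin{equation}\label{law}
e^{-t\|\lambda\|^2/2}H(x)\Gamma_t(0,x)w_k(x)\,dx,
\end{equation}
and hence $\E\,\phi(X_t)=|S|^{-1}\sum_{\eta\in S}\E^\eta\phi(X_t)$.

For $g\in\mathcal P$ and $t>0$ we define the polynomial
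$$g_t(x):=\bigl(e^{-\Delta_k/(2t)}g\bigr)(x/t).$$
The map $g\mapsto g_t$ is a bijection of $\mathcal P$. The following lemma is a form of the time inversion property in \cite{GY}.

\begin{lemma}\label{inversion}
For $g\in\mathcal P$, $z\in\R^N$, and $0<s<t$:
\begin{enumerate}
\item[(1)] $\E^zg(X_t/t)=(e^{\Delta_k/(2t)}g)(z)$, and thus $\E^zg_t(X_t)=g(z)$.
\item[(2)] $\E(g_s(X_s)\mid X_t)=g_t(X_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The substitution $x=ty$ in \eqref{law} shows that, for the drift $z$, the variable $X_t/t$ has the law $\Gamma_{1/t}(z,y)w_k(y)\,dy$. So (1) follows from \eqref{heat}. Given $X_t=y$, the variable $X_s$ has the density
$$\frac{\Gamma_s(0,x)\Gamma_{t-s}(x,y)}{\Gamma_t(0,y)}=s^{-N-2\gamma}\,\Gamma_{1/s-1/t}(y/t,x/s)$$
with respect to $w_k(x)\,dx$; the identity is checked by inserting the formula for $\Gamma$. Therefore
$$\E(g_s(X_s)\mid X_t=y)=\bigl(P_{1/s-1/t}\,e^{-\Delta_k/(2s)}g\bigr)(y/t)=g_t(y).\qedhere$$
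\end{proof}

Constants $c,C>0$ may change from line to line. They may depend on $R,k,\lambda$ and on all other data which are fixed in the statement at hand. We write $A(t)\asymp B(t)$ if $cB(t)\le A(t)\le CB(t)$ for all $t\ge1$.

\section{Quotients of Dunkl kernels}

In this section we compare the kernels $E_k(x,\nu)$ for the different points $\nu$ of the orbit $O$.

\begin{definition}
Two distinct points $\nu,\eta\in O$ are \emph{neighbors}, $\nu\sim\eta$, if $\eta=\sigma_\alpha\nu$ for some root $\alpha$. Let $d$ be the distance in the resulting connected graph. We put
$$\ell(\nu):=\min_{\eta\in S}d(\eta,\nu),\qquad Q(q):=\sum_{\nu\in O}q^{\ell(\nu)},\qquad h_\nu:=\frac{E_k(\cdot,\nu)}{H}.$$
\end{definition}

In the hybrid case, $\ell=0$ and $Q=|O|$. In the Dunkl case with regular $\lambda$, the number $\ell(\sigma\lambda)$ is the reflection length of $\sigma\in W$, which equals the codimension of its fixed space \cite{Ca}. The Shephard-Todd formula (see Section 3.9 of \cite{H}) then gives
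\begin{equation}\label{exponents}
Q(q)=\prod_i(1+e_iq)
\end{equation}
with the exponents $e_i$ of $W$. For singular $\lambda$, the polynomials $Q$ are studied in \cite{AR}.

\begin{lemma}\label{quotients}
Let $\nu,\eta\in O$.
\begin{enumerate}
\item[(1)] For all $x\in\R^N$, $E_k(x,\nu)\le C(1+\|x\|)^{d(\nu,\eta)}E_k(x,\eta)$. In particular, $h_\nu(x)\le C(1+\|x\|)^{\ell(\nu)}$.
\item[(2)] Fix $x$ in the open cone $U_\eta:=\{x:\langle x,\eta\rangle>\langle x,\eta'\rangle\text{ for all }\eta'\in O\setminus\{\eta\}\}$, which contains $\eta$. Then, as functions of $r$,
$$E_k(rx,\nu)\asymp r^{-d(\nu,\eta)}E_k(rx,\eta)\qquad\text{and}\qquad h_\nu(rx)\asymp r^{\ell(\eta)-d(\nu,\eta)}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi_\nu(r):=\log E_k(rx,\nu)$. By \eqref{laplace}, $\psi_\nu$ is convex with $|\psi_\nu'|\le\|x\|\|\lambda\|$. We evaluate \eqref{eigen} at the point $rx$ with $\xi=rx$ and use $E_k(\sigma_\alpha y,\nu)=E_k(y,\sigma_\alpha\nu)$. This gives
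\begin{equation}\label{ray}
\sum_{\alpha\in R_+}k(\alpha)\frac{E_k(rx,\sigma_\alpha\nu)}{E_k(rx,\nu)}=\gamma+r\bigl(\psi_\nu'(r)-\langle x,\nu\rangle\bigr).
\end{equation}
For $r=1$ the right hand side is at most $\gamma+2\|x\|\|\lambda\|$, and all terms on the left are positive. This proves (1) for neighbors. The general case follows along a shortest path.

We turn to (2). By convexity, $\psi_\nu'(r)$ and $\psi_\nu(r)/r$ have a common limit $b$ for $r\to\infty$, and by (1) this limit does not depend on $\nu$. Equation \eqref{ray} for $\nu=\eta$ shows that $b\ge\langle x,\eta\rangle$. For $\nu\ne\eta$ and large $r$, the right hand side of \eqref{ray} is therefore at least $\gamma+cr$. The roots with $\sigma_\alpha\nu=\nu$ contribute at most $\gamma$ to the left hand side. Hence, for large $r$, every $\nu\ne\eta$ has a neighbor $\nu'$ with
$$E_k(rx,\nu')\ge cr\,E_k(rx,\nu),$$
where we may assume $cr>1$. If we pass repeatedly to such a neighbor, the values increase strictly. So we must arrive at $\eta$, and this takes at least $d(\nu,\eta)$ steps. Thus $E_k(rx,\eta)\ge(cr)^{d(\nu,\eta)}E_k(rx,\nu)$. The opposite inequality is contained in (1). Summation over $S$ now gives $H(rx)\asymp r^{-\ell(\eta)}E_k(rx,\eta)$, and the last claim follows.
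\end{proof}

We next show that polynomial multiples of the $h_\nu$ cannot cancel. The zero polynomial has degree $-\infty$.

\begin{proposition}\label{no-cancellation}
Let $g_\nu\in\mathcal P$ $(\nu\in O)$ be not all zero, and put
$$f:=\sum_{\nu\in O}g_\nu h_\nu,\qquad n:=\max_{\nu\in O}(\deg g_\nu+\ell(\nu)).$$
Then $|f(x)|\le C(1+\|x\|)^n$ on $\R^N$, and there is an $x\ne0$ with $|f(rx)|\ge cr^n$ for all large $r$. In particular, the $h_\nu$ are linearly independent over $\mathcal P$.
\end{proposition}

\begin{proof}
The upper bound follows from Lemma \ref{quotients}(1). Among the points which attain the maximum $n$, choose $\eta$ with minimal $\ell(\eta)$. Choose $x\in U_\eta\setminus\{0\}$ at which the leading homogeneous part of $g_\eta$ does not vanish. By Lemma \ref{quotients}(2), $|g_\eta h_\eta|(rx)\ge cr^n$ for large $r$. For $\nu\ne\eta$, the term $(g_\nu h_\nu)(rx)$ is $O(r^m)$ with
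$$m=\deg g_\nu+\ell(\eta)-d(\nu,\eta)\le\deg g_\nu+\ell(\nu)\le n.$$
If $m=n$, then $\nu$ attains the maximum and $\ell(\nu)=\ell(\eta)-d(\nu,\eta)<\ell(\eta)$, contrary to the choice of $\eta$. So all other terms are $o(r^n)$.
\end{proof}

\section{Martingales with moments of polynomial growth}

A Borel function $f:\R^N\times{]0,\infty[}\to\R$ is called a \emph{martingale function} if $(f(X_t,t))_{t>0}$ is a martingale for the canonical filtration. By \eqref{law}, the law of $X_t$ is equivalent to Lebesgue measure. We identify two martingale functions if they agree almost everywhere for each $t>0$.

\begin{definition}
Let $\D$ be the space of real distributions with support in $O$, that is, of finite sums
$$\tau=\sum_{\nu\in O}\tau_\nu,\qquad \tau_\nu(\phi)=\sum_\beta c_{\nu,\beta}\,\partial^\beta\phi(\nu).$$
Let $n_\nu(\tau)$ be the order of $\tau_\nu$, with $n_\nu(\tau)=-\infty$ if $\tau_\nu=0$. Put
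$$\deg\tau:=\max_{\nu\in O}(n_\nu(\tau)+\ell(\nu)),\qquad \D_n:=\{\tau\in\D:\deg\tau\le n\}.$$
With $\theta(z):=(\|z\|^2-\|\lambda\|^2)/2$ we define
$$f_\tau(x,t):=\frac{\tau\bigl(E_k(x,\cdot)\,e^{-t\theta}\bigr)}{H(x)}\qquad(x\in\R^N,\ t\ge0).$$
\end{definition}

Counting derivatives, we get
\begin{equation}\label{count}
\sum_{n\ge0}q^n\dim\D_n=\frac{Q(q)}{(1-q)^{N+1}}.
\end{equation}
As $\theta$ vanishes on $O$, the function $f_\tau$ is a polynomial in $t$. By \eqref{eigen}, \eqref{heat} and \eqref{generator}, the function $E_k(\cdot,z)/H$ is an eigenfunction of $K_t$ and $L$ with the eigenvalues $e^{t\theta(z)}$ and $\theta(z)$. Differentiation in $z$ shows that every $f_\tau$ is a martingale function, and that
\begin{equation}\label{Lf}
Lf_\tau=-\partial_tf_\tau=f_{\theta\tau},\qquad\text{where}\quad(\theta\tau)(\phi):=\tau(\theta\phi).
\end{equation}
Our main result says that there are no other martingale functions of polynomial growth, and it gives their exact size.

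\begin{theorem}\label{main}
Let $\lambda\in\R^N$ and $1<p<\infty$. In the Dunkl case and in the hybrid case the following holds.
\begin{enumerate}
\item[(1)] If $f$ is a martingale function with $\liminf_{t\to\infty}t^{-a}\|f(X_t,t)\|_p<\infty$ for some $a\ge0$, then $f=f_\tau$ for a unique $\tau\in\D$.
\item[(2)] For every $\tau\in\D\setminus\{0\}$,
$$\|f_\tau(X_t,t)\|_p\asymp t^{\kappa_p(\tau)}\qquad\text{with}\qquad\kappa_p(\tau):=\max_{\nu\in O}\Bigl(\frac{n_\nu(\tau)}2+\Bigl(1-\frac1p\Bigr)\ell(\nu)\Bigr).$$
\end{enumerate}
\end{theorem}

Both (1) and the lower bound in (2) rest on an estimate for the polynomials $g_t$. For a real analytic function $\phi$ on $\R^N$, let $o_\nu(\phi)\in\{0,1,\dots,\infty\}$ be its order of vanishing at $\nu$. For $r\ge1$ put
$$v_r(\phi):=\min_{\nu\in O}\Bigl(\frac{o_\nu(\phi)}2+\frac{\ell(\nu)}r\Bigr).$$

\begin{lemma}\label{orders}
For real analytic $\phi$, $r\ge1$, and $\xi\in\R^N$,
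$$v_r(\Delta_k\phi)\ge v_r(\phi)-1\qquad\text{and}\qquad v_2(T_\xi\phi)\ge v_2(\phi)-\tfrac12.$$
\end{lemma}

\begin{proof}
Fix $\nu\in O$ and a root $\alpha$. If $\langle\alpha,\nu\rangle=0$, then the operators $\phi\mapsto(\phi-\phi\circ\sigma_\alpha)/\langle\alpha,\cdot\rangle$ and $D_\alpha$ commute with the translation by $\nu$. They are homogeneous of degrees $-1$ and $-2$, so they lower $o_\nu$ by at most $1$ and $2$. If $\langle\alpha,\nu\rangle\ne0$, then $1/\langle\alpha,\cdot\rangle$ is analytic near $\nu$, and $o_\nu(\phi\circ\sigma_\alpha)=o_{\sigma_\alpha\nu}(\phi)$. Hence
$$o_\nu(\Delta_k\phi)\ge\min\Bigl(o_\nu(\phi)-2,\ \min_{\eta\sim\nu}o_\eta(\phi)\Bigr),\qquad o_\nu(T_\xi\phi)\ge\min\Bigl(o_\nu(\phi)-1,\ \min_{\eta\sim\nu}o_\eta(\phi)\Bigr).$$
Both claims follow, since $\ell(\nu)\ge\ell(\eta)-1$ for $\eta\sim\nu$, and $1/r\le1$.
\end{proof}

\begin{lemma}\label{test}
For $g\in\mathcal P\setminus\{0\}$ and $1\le r<\infty$, we have $\|g_t(X_t)\|_r\le Ct^{-v_r(g)}$ for all $t\ge1$.
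\end{lemma}

\begin{proof}
Put $Y:=X_t/t$. For $\phi\in\mathcal P\setminus\{0\}$, Lemma \ref{inversion}(1) gives the finite sum
$$\E\,\phi(Y)=\frac1{|S|}\sum_{\eta\in S}\sum_{j\ge0}\frac{\Delta_k^j\phi(\eta)}{j!\,(2t)^j}.$$
If $\Delta_k^j\phi(\eta)\ne0$ for some $\eta\in S$, then $v_1(\Delta_k^j\phi)=0$, and so $j\ge v_1(\phi)$ by Lemma \ref{orders}. Therefore
\begin{equation}\label{first-moment}
|\E\,\phi(Y)|\le Ct^{-v_1(\phi)}.
\end{equation}

Let $V_\nu$ be the set of all $y\in\R^N$ for which $\nu$ is a nearest point of $O$. These sets cover $\R^N$, and $\|y-\eta\|\ge\|\nu-\eta\|/2$ for $y\in V_\nu$ and $\eta\in O$. For an integer $m\ge0$ consider
$$\phi(y):=\|y-\nu\|^{2m}\prod_{\eta\in O\setminus\{\nu\}}\|y-\eta\|^{2m+2\ell(\nu)}.$$
This polynomial is nonnegative, it is at least $c\|y-\nu\|^{2m}$ on $V_\nu$, and $v_1(\phi)=m+\ell(\nu)$. So \eqref{first-moment} yields
\begin{equation}\label{local}
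\E\bigl(\mathbf 1_{V_\nu}(Y)\,\|Y-\nu\|^b\bigr)\le Ct^{-\ell(\nu)-b/2}
\end{equation}
for $b=2m$. H\"older's inequality between the exponents $0$ and $2m$ extends \eqref{local} to all real $b\ge0$.

Now expand $g_t(X_t)=\sum_j(-2t)^{-j}\Delta_k^jg(Y)/j!$ in powers of $Y-\nu$. This bounds $|g_t(X_t)|$ by a finite sum of terms $Ct^{-j}\|Y-\nu\|^b$ with $b\ge o_\nu(\Delta_k^jg)$. By \eqref{local}, the $L^r$-norm of such a term on the event $\{Y\in V_\nu\}$ is at most $Ct^{-j-b/2-\ell(\nu)/r}$. By Lemma \ref{orders},
$$j+\frac b2+\frac{\ell(\nu)}r\ge j+v_r(\Delta_k^jg)\ge v_r(g).$$
Summation over $\nu$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $p'$ be the conjugate exponent, so that $1/p'=1-1/p$.

\emph{The upper bound in (2).} It suffices to consider $\tau(\phi)=\partial^\beta\phi(\nu)$. Let $\mathrm{He}_\beta$ be the Hermite polynomials with the generating function $e^{\langle y,\zeta\rangle-\|\zeta\|^2/2}$. Introduce the probability measures
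$$d\mu_x^\nu(y):=e^{\langle y,\nu\rangle}d\mu_x(y)/E_k(x,\nu).$$
Since $\theta(\nu+\zeta)=\langle\nu,\zeta\rangle+\|\zeta\|^2/2$, formula \eqref{laplace} gives
$$f_\tau(x,t)=t^{|\beta|/2}\,h_\nu(x)M_t(x)\qquad\text{with}\qquad M_t(x):=\int\mathrm{He}_\beta\Bigl(\frac{y-t\nu}{\sqrt t}\Bigr)d\mu_x^\nu(y).$$
By \eqref{heat}, the mixture $\E^\nu\mu^\nu_{X_t}$ has the Laplace transform
$$\E^\nu\frac{E_k(X_t,\nu+\zeta)}{E_k(X_t,\nu)}=e^{t\langle\nu,\zeta\rangle+t\|\zeta\|^2/2}.$$
It is thus the normal distribution $N(t\nu,tI_N)$, and Jensen's inequality gives $\E^\nu|M_t(X_t)|^{2p}\le C$. By Lemma \ref{inversion}(1), every moment of $\|X_t\|/t$ under $\E^\nu$ is bounded for $t\ge1$. So Lemma \ref{quotients}(1) gives $\E^\nu h_\nu(X_t)^{2p-2}\le Ct^{(2p-2)\ell(\nu)}$. By \eqref{law}, $h_\nu$ is the density of the law of $X_t$ under $\E^\nu$ with respect to its law under $\E$. The Cauchy-Schwarz inequality now yields
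$$\E|f_\tau(X_t,t)|^p=t^{p|\beta|/2}\,\E^\nu\bigl(h_\nu(X_t)^{p-1}|M_t(X_t)|^p\bigr)\le Ct^{p|\beta|/2+(p-1)\ell(\nu)}.$$

\emph{The lower bound in (2).} Apply $\tau$ to the identity $\E^zg_t(X_t)=g(z)$ in the variable $z$. In view of \eqref{law} we obtain
\begin{equation}\label{pairing}
\E\bigl(f_\tau(X_t,t)\,g_t(X_t)\bigr)=\tau(g)\qquad(g\in\mathcal P,\ t>0).
\end{equation}
Let $\tau_\nu\ne0$, and choose $\beta$ with $|\beta|=n_\nu(\tau)$ and $c_{\nu,\beta}\ne0$. Put
$$g(z):=(z-\nu)^\beta\prod_{\eta\in O\setminus\{\nu\}}\|z-\eta\|^{2m}.$$
For large $m$ we have $\tau(g)=\tau_\nu(g)\ne0$ and $v_{p'}(g)=n_\nu(\tau)/2+\ell(\nu)/p'$. By \eqref{pairing}, H\"older's inequality, and Lemma \ref{test},
$$\|f_\tau(X_t,t)\|_p\ge\frac{|\tau(g)|}{\|g_t(X_t)\|_{p'}}\ge c\,t^{n_\nu(\tau)/2+\ell(\nu)/p'}.$$
This proves (2), and also the uniqueness in (1).

\emph{The existence in (1).} The norm $\|f(X_t,t)\|_p$ is nondecreasing in $t$, so it is finite for all $t$. For $g\in\mathcal P$ and $s<t$, the martingale property and Lemma \ref{inversion}(2) give
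$$\E\bigl(f(X_s,s)g_s(X_s)\bigr)=\E\bigl(f(X_t,t)g_s(X_s)\bigr)=\E\bigl(f(X_t,t)g_t(X_t)\bigr).$$
Call this common value $\tau(g)$. By Lemma \ref{test},
$$|\tau(g)|\le Ct^{-v_{p'}(g)}\|f(X_t,t)\|_p\qquad(t\ge1).$$
Hence $\tau(g)=0$ whenever $o_\nu(g)>2a$ for all $\nu\in O$. The linear functional $\tau$ thus depends only on finitely many derivatives at the points of $O$, so it is given by an element of $\D$.

Fix $t>0$. By \eqref{pairing}, the function $(f-f_\tau)(\cdot,t)$ times the law of $X_t$ is a signed measure which annihilates all polynomials. This measure has all exponential moments, by H\"older's inequality and the Gaussian tails of \eqref{law}. Its Fourier transform is therefore entire with vanishing Taylor series. It follows that $f(\cdot,t)=f_\tau(\cdot,t)$ almost everywhere.
\end{proof}

Theorem \ref{main} has the following consequences for the martingales of \cite{V1}.

\begin{corollary}\label{moments}
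Consider the Dunkl case.
\begin{enumerate}
\item[(1)] For integers $n\ge0$, the martingale functions with $\E f(X_t,t)^2=O(t^n)$ are the $f_\tau$ with $\tau\in\D_n$. The dimensions of these spaces are given by \eqref{count}.
\item[(2)] For $2<p<\infty$, the martingale functions with $\|f(X_t,t)\|_p=O(\sqrt t)$ are precisely the functions $b+\langle\xi,m_1(x)-t\lambda\rangle$ with $b\in\R$ and $\xi\in\R^N$.
\item[(3)] If some root is not orthogonal to $\lambda$, then for $1<p<\infty$,
$$\E\|X_t-t\lambda\|^p\asymp t^{\max(p/2,\,p-1)}.$$
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) holds because $2\kappa_2(\tau)=\deg\tau$. For $p>2$, the condition $\kappa_p(\tau)\le1/2$ means that $\tau=\tau_\lambda$ and $n_\lambda(\tau)\le1$. This gives (2).

For (3) take $\tau(\phi):=T_\xi\phi(\lambda)$. Since $\theta$ is $W$-invariant, $T_\xi$ satisfies the Leibniz rule on $E_k(x,\cdot)e^{-t\theta}$, and so $f_\tau(x,t)=\langle\xi,x-t\lambda\rangle$. This $\tau$ has order at most $1$ at $\lambda$, order at most $0$ at the neighbors of $\lambda$, and no other components. For $\xi=\lambda$ it is
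$$\tau(\phi)=\partial_\lambda\phi(\lambda)+\sum_{\alpha\in R_+}k(\alpha)\bigl(\phi(\lambda)-\phi(\sigma_\alpha\lambda)\bigr),$$
so that these orders are attained. Now apply Theorem \ref{main}(2).
\end{proof}

In particular, in the situation of (3), the absolute moments of $(X_t-t\lambda)/\sqrt t$ of order $p>2$ grow like $t^{p/2-1}$.

\begin{remark}
Theorem \ref{main}(1) fails for $p=1$. Indeed, for $z\in\R^N\setminus O$, the function $E_k(x,z)e^{-t\theta(z)}/H(x)$ is a positive martingale function with $L^1$-norm $1$. Its pairing with $g_t$ equals $g(z)$, so by \eqref{pairing} it is not of the form $f_\tau$.
\end{remark}

\section{A Liouville theorem}

For integers $n\ge0$ let
$$\Ha_n:=\Bigl\{f\in C^2(\R^N):\ Lf=0\ \text{ and }\ \sup_{x}\,(1+\|x\|)^{-n}|f(x)|<\infty\Bigr\},$$
with $L$ as in \eqref{generator}.

\begin{theorem}\label{liouville}
Let $\lambda\ne0$. In the Dunkl case and in the hybrid case,
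$$\Ha_n=\{f_\tau(\cdot,0):\ \tau\in\D_n,\ \theta\tau=0\}\qquad\text{and}\qquad\sum_{n\ge0}q^n\dim\Ha_n=\frac{Q(q)}{(1-q)^N}.$$
In particular, in the Dunkl case with regular $\lambda$, this series equals $(1-q)^{-N}\prod_i(1+e_iq)$.
\end{theorem}

We need two lemmas. The first one relates derivatives in the spectral variable to ordinary polynomials in $x$. It holds for all $\lambda$.

\begin{lemma}\label{module}
The map $\tau\mapsto f_\tau(\cdot,0)$ is a linear bijection from $\D_n$ onto
$$\mathcal A_n:=\Bigl\{\sum_{\nu\in O}g_\nu h_\nu:\ g_\nu\in\mathcal P,\ \deg g_\nu+\ell(\nu)\le n\Bigr\}.$$
For $\tau\in\D$, the function $f_\tau(x,0)$ is $O(\|x\|^n)$ at infinity if and only if $\tau\in\D_n$.
\end{lemma}

\begin{proof}
A linear functional on the real analytic functions is given by an element of $\D_n$ if and only if it vanishes on all $\phi$ with $2v_2(\phi)>n$. Let $\nu\in O$ and $g\in\mathcal P$ with $\deg g+\ell(\nu)\le n$. Let $g(T)$ be obtained by inserting the Dunkl operators of the coordinate directions into $g$, and put $\tau(\phi):=(g(T)\phi)(\nu)$. If $2v_2(\phi)>n$, then Lemma \ref{orders} gives $2v_2(g(T)\phi)>\ell(\nu)$, so $g(T)\phi$ vanishes at $\nu$. Thus $\tau\in\D_n$. Moreover, $f_\tau(\cdot,0)=gh_\nu$ by \eqref{eigen} and the symmetry of $E_k$.

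Hence the image of $\D_n$ contains $\mathcal A_n$. By Proposition \ref{no-cancellation}, $\dim\mathcal A_n=\dim\D_n$, so the map is a bijection onto $\mathcal A_n$. The last statement now also follows from Proposition \ref{no-cancellation}.
\end{proof}

\begin{lemma}\label{invariant}
If $f\in\Ha_n$, then $K_tf=f$ for all $t>0$.
\end{lemma}

\begin{proof}
The function $u:=Hf$ grows at most exponentially and satisfies $\Delta_ku=\|\lambda\|^2u$. Fix $x$ and write $\Gamma:=\Gamma_t(x,\cdot)$. By \eqref{laplace}, the functions $\Gamma$, $\nabla\Gamma$ and $\Delta_k\Gamma=2\partial_t\Gamma$ have Gaussian decay, locally uniformly in $t>0$.

Let $\chi_m(y):=\chi(\|y\|^2/m)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. As $\chi_m$ is $W$-invariant,
$$\Delta_k(\chi_m\Gamma)=\chi_m\Delta_k\Gamma+2\langle\nabla\chi_m,\nabla\Gamma\rangle+\Gamma\Delta_k\chi_m,$$
and $\nabla\chi_m$ and $\Delta_k\chi_m$ tend to $0$ uniformly. We let $m\to\infty$ in
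$$\int u\,\Delta_k(\chi_m\Gamma)\,w_k\,dy=\|\lambda\|^2\int u\,\chi_m\Gamma\,w_k\,dy$$
and obtain $2\partial_tP_tu(x)=\|\lambda\|^2P_tu(x)$. Furthermore, $P_tu(x)\to u(x)$ for $t\downarrow0$, by the Feller property and the bound $\Gamma_t(x,y)\le c_kt^{-\gamma-N/2}e^{-(\|x\|-\|y\|)^2/(2t)}$. Thus $P_tu=e^{t\|\lambda\|^2/2}u$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{liouville}]
If $\tau\in\D_n$ and $\theta\tau=0$, then $f_\tau(\cdot,0)\in\Ha_n$ by \eqref{Lf} and Lemma \ref{module}. Conversely, let $f\in\Ha_n$. By Lemma \ref{invariant}, $f$ is a martingale function, and $\|f(X_t)\|_2=O(t^n)$ by Lemma \ref{inversion}(1). Theorem \ref{main} and continuity give a $\tau\in\D$ with $f=f_\tau(\cdot,t)$ for all $t\ge0$. By Lemma \ref{module}, $\tau\in\D_n$. As $f_{\theta\tau}(\cdot,0)=Lf=0$, the same lemma gives $\theta\tau=0$.

It remains to count dimensions. We have $\theta(\nu)=0$ and $\nabla\theta(\nu)=\nu\ne0$ for $\nu\in O$, so $o_\nu(\theta\phi)=o_\nu(\phi)+1$. Multiplication by $\theta$ is therefore an injective map from the jets of order $m-1$ at $\nu$ to the jets of order $m$. By transposition, $\tau\mapsto\theta\tau$ maps $\D_n$ onto $\D_{n-1}$, where $\D_{-1}=\{0\}$. Hence
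$$\dim\Ha_n=\dim\D_n-\dim\D_{n-1},$$
and the formulas follow from \eqref{count} and \eqref{exponents}.
\end{proof}

\begin{example}
Let $\lambda\ne0$. In the Dunkl case, $\Ha_0$ consists of the constants. The space $\Ha_1$ is spanned by $1$, the functions $\langle\xi,m_1\rangle$ with $\xi\perp\lambda$, and the functions $h_{\sigma_\alpha\lambda}$. Its dimension is $N+|\{\alpha\in R_+:\langle\alpha,\lambda\rangle\ne0\}|$. For regular $\lambda$, equation \eqref{eigen} in the second variable expresses the harmonic function of \cite{V1} as
$$m_1(x)-x=\sum_{\alpha\in R_+}\frac{k(\alpha)}{\langle\alpha,\lambda\rangle}\bigl(h_{\sigma_\alpha\lambda}(x)-1\bigr)\,\alpha .$$
For $A_2$ on $\R^2$ and regular $\lambda$ we have $Q=(1+q)(1+2q)$, so that $\dim\Ha_n=6n-1$ for $n\ge1$.

In the hybrid case, the series is $|W\lambda|(1-q)^{-N}$. In particular, the functions $E_k(\cdot,\nu)/J_k(\cdot,\lambda)$ with $\nu\in W\lambda$ form a basis of $\Ha_0$. This is an analogue of Schapira's theorem \cite{S}, valid for all $k>0$.
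\end{example}

\section{Polynomial martingales for Dunkl processes with drift}

We now decide when the martingale $X_t-t\lambda$ of \cite{V1} has polynomial companions of higher degree. Derivatives other than $\partial_t$ act on the space variable.

\begin{theorem}\label{polynomial}
Let $R$ be irreducible of rank $N$, let $\lambda\ne0$, and consider the Dunkl case. A polynomial $f(x,t)$ is a martingale function if and only if
\begin{equation}\label{square}
\partial_\alpha^2f=0\qquad\text{for all }\alpha\in R\text{ with }\langle\alpha,\lambda\rangle\ne0
\end{equation}
and
\begin{equation}\label{flat}
\partial_tf+\partial_\lambda f+\frac12\Bigl(1+\frac{2\gamma}N\Bigr)\Delta f=0.
\end{equation}
These polynomials have degree at most $N$ in $x$ and form a space of dimension at most $2^N$. If $\lambda$ is regular, they are precisely the functions $b+\langle\xi,x-t\lambda\rangle$ with $b\in\R$ and $\xi\in\R^N$.
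\end{theorem}

\begin{proof}
We first note that a polynomial $f$ is a martingale function if and only if $(\partial_t+L)f=0$. Necessity follows from Theorem \ref{main}(1) and \eqref{Lf}. Conversely, since $h_\lambda=1$, Lemma \ref{module} gives $f(\cdot,0)=f_\tau(\cdot,0)$ for some $\tau\in\D$. If $(\partial_t+L)f=0$, then $f$ and $f_\tau$ are polynomials in $t$ with the same coefficients $(-L)^jf(\cdot,0)/j!$, so they are equal.

By Theorem 3.4(1) of \cite{V1},
$$Lf=\frac12\Delta f+\frac{\langle\nabla H,\nabla f\rangle}H+\sum_{\alpha\in R_+}k(\alpha)\Bigl(\frac{\partial_\alpha f}{\langle\alpha,x\rangle}-h_{\sigma_\alpha\lambda}\frac{f-f\circ\sigma_\alpha}{\langle\alpha,x\rangle^2}\Bigr).$$
By \eqref{eigen}, $\nabla H/H=\lambda-\sum_{\alpha\in R_+}k(\alpha)(1-h_{\sigma_\alpha\lambda})\,\alpha/\langle\alpha,x\rangle$. Therefore
$$Lf=\frac12\Delta f+\partial_\lambda f+\sum_{\alpha\in R_+}k(\alpha)\,h_{\sigma_\alpha\lambda}\,D_\alpha f.$$
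Let $R':=\{\alpha\in R:\langle\alpha,\lambda\rangle\ne0\}$. The points $\sigma_\alpha\lambda$ with $\alpha\in R_+\cap R'$ are pairwise distinct and different from $\lambda$, and all $D_\alpha f$ are polynomials. By Proposition \ref{no-cancellation}, $(\partial_t+L)f=0$ is thus equivalent to
\begin{equation}\label{split}
D_\alpha f=0\quad(\alpha\in R')\qquad\text{and}\qquad\partial_tf+\partial_\lambda f+\frac12\Delta f+\sum_{\beta\in R_+\setminus R'}k(\beta)D_\beta f=0.
\end{equation}
Write $f=\sum_j\langle\alpha,x\rangle^jf_j$ with $\partial_\alpha f_j=0$. Then
$$D_\alpha f=\sum_{j\ge2}4\lfloor j/2\rfloor\langle\alpha,x\rangle^{j-2}f_j,\qquad\partial_\alpha^2f=\sum_{j\ge2}4j(j-1)\langle\alpha,x\rangle^{j-2}f_j.$$
So the first condition in \eqref{split} is \eqref{square}. Moreover, $D_\alpha f=\frac12\partial_\alpha^2f$ whenever $\partial_\alpha^3f=0$.

The span of $R'$ is nonzero. It is invariant under $\sigma_\alpha$ for $\alpha\in R'$, and also under $\sigma_\beta$ for $\beta\in R\setminus R'$, since $\sigma_\beta$ permutes $R'$. By irreducibility, $R'$ spans $\R^N$.

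Now assume \eqref{square}, and let $\beta\in R\setminus R'$. Choose $\alpha\in R'$ with $\langle\alpha,\beta\rangle\ne0$. Then $\alpha':=\sigma_\beta\alpha\in R'$, and $\beta$ is a multiple of $\alpha-\alpha'$. Every term of $(\partial_\alpha-\partial_{\alpha'})^3$ contains $\partial_\alpha^2$ or $\partial_{\alpha'}^2$, so $\partial_\beta^3f=0$. The sum in \eqref{split} therefore equals
$$\frac12\sum_{\beta\in R_+}k(\beta)\partial_\beta^2f=\frac\gamma N\Delta f.$$
Here we used that the symmetric matrix $\sum_{\beta\in R_+}k(\beta)\beta\beta^T$ commutes with $W$ and has trace $2\gamma$, so that it equals $(2\gamma/N)I_N$. This proves the characterization.

Choose a basis of $\R^N$ in $R'$. By \eqref{square}, $f(\cdot,t)$ is affine in each coordinate with respect to this basis. By \eqref{flat}, $f$ is determined by $f(\cdot,0)$. The bounds on the degree and the dimension follow.

Finally, let $\lambda$ be regular, and let $B$ be the Hessian of $f(\cdot,t)$ at some point. Then $B(\alpha,\alpha)=0$ for all roots. For roots $\alpha,\beta$ we get
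$$0=B(\sigma_\beta\alpha,\sigma_\beta\alpha)=-2\langle\alpha,\beta\rangle B(\alpha,\beta).$$
The roots which are not orthogonal to $\alpha$ span $\R^N$, by the argument given for $R'$. Hence $B(\alpha,\cdot)=0$ for all $\alpha$, and so $B=0$. Thus $f$ is affine in $x$, and \eqref{flat} gives the stated form.
\end{proof}

Both bounds in Theorem \ref{polynomial} are attained for every $N$.

\begin{example}
Consider $A_N$ on the hyperplane $\{x_0+\dots+x_N=0\}\subset\R^{N+1}$, with multiplicity $k>0$ and drift $\lambda=(N,-1,\dots,-1)$. Condition \eqref{square} reads $(\partial_{x_0}-\partial_{x_j})^2f=0$ for $j=1,\dots,N$. It says that $f$ is affine in each of the coordinates $x_1,\dots,x_N$. The operators $\partial_\lambda$ and $\Delta$ preserve this class and lower the degree. So each of the $2^N$ squarefree monomials in $x_1,\dots,x_N$ is the initial value of a polynomial martingale function. For instance, $2\gamma/N=k(N+1)$, and $\Delta(x_ix_j)=-2/(N+1)$ on the hyperplane for $i\neq j$. Hence
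$$\Bigl((X_{t,i}+t)(X_{t,j}+t)+\Bigl(k+\frac1{N+1}\Bigr)t\Bigr)_{t\ge0}\qquad(1\le i<j\le N)$$
are martingales.
\end{example}

\section{Martingales and harmonic functions for Bessel processes with drift}

Let $\lambda$ lie in a closed Weyl chamber. The Bessel process with drift $\lambda$ is the projection of the hybrid process onto this chamber, and its transition operators are the restrictions of the hybrid ones to $W$-invariant functions (\cite{V1}, Remark 3.5). Its martingale functions are thus the $W$-invariant martingale functions of the hybrid process. Let $\Ha_n^W$ be the space of $W$-invariant functions in the hybrid space $\Ha_n$. The stabilizer $W_\lambda$ is a reflection group, and its invariant polynomials on $\R^N$ are freely generated by homogeneous polynomials of some degrees $d_1,\dots,d_N$; see Sections 1.12 and 3.5 of \cite{H}.

The last result shows that for Bessel processes the modified moments of \cite{V1}, taken to all orders, already give every martingale function of polynomial growth.

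\begin{theorem}
Let $(X_t)_{t\ge0}$ be a Bessel process with positive multiplicities, drift $\lambda$, and start in $0$, and let $1<p<\infty$. Its martingale functions with polynomially growing $L^p$-norms are precisely the functions
$$f(x,t)=\frac1{J_k(x,\lambda)}\,a(\partial_z)\bigl(J_k(x,z)e^{-t\theta(z)}\bigr)\Big|_{z=\lambda}$$
with $W_\lambda$-invariant $a\in\mathcal P$. For $a\ne0$ we have $\|f(X_t,t)\|_p\asymp t^{(\deg a)/2}$. Moreover, if $\lambda\ne0$, then
$$\sum_{n\ge0}q^n\dim\Ha_n^W=\prod_{j=1}^N\frac1{1-q^{d_j}}.$$
\end{theorem}

\begin{proof}
We work in the hybrid case, where $\ell=0$. For $\sigma\in W$ put $(\sigma\tau)(\phi):=\tau(\phi\circ\sigma)$. Then $f_\tau(\sigma^{-1}x,t)=f_{\sigma\tau}(x,t)$. By the uniqueness in Theorem \ref{main}, $f_\tau$ is $W$-invariant if and only if $\tau$ is. The invariant $\tau$ are the $W$-averages of the functionals $\phi\mapsto a(\partial)\phi(\lambda)$ with $W_\lambda$-invariant $a$. Such an average has order $\deg a$ at every point of $O$, and $f_\tau$ is the function in the statement. The first two claims now follow from Theorem \ref{main}.

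It also follows that the spaces $\D_n^W$ of invariant elements satisfy
$$\sum_{n\ge0}q^n\dim\D_n^W=\frac1{1-q}\prod_{j=1}^N\frac1{1-q^{d_j}}.$$
For $\lambda\ne0$, the surjection $\tau\mapsto\theta\tau$ from $\D_n$ onto $\D_{n-1}$ commutes with $W$. By averaging, it maps $\D_n^W$ onto $\D_{n-1}^W$. Theorem \ref{liouville} then gives $\dim\Ha_n^W=\dim\D_n^W-\dim\D_{n-1}^W$, which proves the last claim.
\end{proof}

\end{document}
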